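# POLICY IMPROVEMENT WITH DENUMERABLY MANY STATES—SHARP RATES UNDER POSITIVE RECURRENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider a system that moves, at times $t=0,1,\dots$, through a denumerable set $I$ of states. In state $i$ there are $K_i$ decisions available. Decision $k$ costs $w_{ik}$ and sends the system to $j$ with probability $q_{ij}(k)$. Write $Y_t$ and $W_t$ for the state and the cost at time $t$.

Following Derman [5], let $C$ be the class of all rules, possibly randomized and history dependent, and let $C''$ be the class of stationary non-randomized rules. The average cost of $R\in C$ from state $i$ is $Q_R(i)=\limsup_T T^{-1}\sum_{t<T}E_i^RW_t$. Four of the conditions of [5] are **assumed throughout**:

(A) Each $K_i$ is finite.

(B) The costs are bounded.

(C) Each $R\in C''$ gives an irreducible positive recurrent chain. Its stationary probabilities are denoted by $\pi_j(R)$.

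(F) $\inf_{R\in C''}\pi_j(R)>0$ for each $j$.

The optimality equation is

$$g+v(i)=\min_k\Big\{w_{ik}+\sum_jq_{ij}(k)v(j)\Big\},\qquad i\in I.\tag{1}$$

We call the expression in braces the *test quantity* of decision $k$. Theorem 1 of [5] states that if (1) has a bounded solution, then a rule in $C''$ attaining the minima has average cost $g$ and is optimal over $C$.

For a rule $R\in C''$ with decisions $k_i$, the corresponding linear equation is

$$g+v(i)=w_{ik_i}+\sum_jq_{ij}(k_i)v(j),\qquad i\in I.\tag{2}$$

Fix a state $0$ and let $\tau=\min\{t\ge1:Y_t=0\}$. One solution of (2) is (see Derman and Veinott [6])

$$g^R=\frac{E_0^R\sum_{t<\tau}W_t}{E_0^R\tau},\qquad v^R(i)=E_i^R\sum_{t<\tau}(W_t-g^R).\tag{3}$$

Here $g^R$ is the average cost of $R$, and $v^R(0)=0$. Iterating (2) up to time $\tau$ shows that every bounded solution is (3), apart from a constant added to $v^R$. The other two conditions of [5] may therefore be put as follows.

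(D) For the rule $R$ in question, $v^R$ is bounded.

(E) The functions $v^R$, $R\in C''$, have a common bound.

The *policy improvement procedure* of Howard [13] starts from $R_1\in C''$. It obtains $R_{n+1}$ by minimizing, at every state, the test quantities formed with $v^{R_n}$. Put

$$g_n=g^{R_n},\quad v_n=v^{R_n},\quad M_n=\sup_i|v_n(i)|,\quad g^*=\inf_{R\in C}Q_R(0),\quad G_n=g_n-g^*.$$

Derman proved that $G_n\to0$ under (E). He gave no rate. His argument uses (E) only for the rules that the procedure visits, that is, through $\sup_nM_n<\infty$.

We ask how much boundedness is needed for convergence, and what rate each degree of boundedness guarantees. The answers are these.

| Hypothesis | Guarantee | Example |
|---|---|---|
| (D) for every rule in $C''$ | $G_n=O(e^{-cn})$ | $G_n=\frac2{15}6^{-n}$ |
| $\sup M_n<\infty$, and $P_0(\tau>t)$ decays exponentially under some optimal rule in $C''$ | $G_n=O(e^{-c\sqrt n})$ | $G_n\ge\frac16 2^{-10\sqrt n}$ |
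| $\sup M_n<\infty$ | $\sum G_n<\infty$ | $G_n\ge ca_n$, for any prescribed summable nonincreasing $a_n>0$ |
| $M_n<\infty$ for each $n$ | $G_n\to0$ | $G_n\ge a_n$ eventually, for any prescribed $a_n\to0$ |
| $M_1<\infty$ | none | $G_n=\frac1{10}$ for $n\ge2$ |

The constants $c>0$ depend on the process and on the initial rule. The main construction gives the second and fourth lines. In it, (1) has a bounded solution, the mean recurrence time of $0$ is at most $3$ under every rule in $C''$, and an optimal rule moves every state to $0$ with probability at least $\frac12$. The procedure can nevertheless be arbitrarily slow.

Convergence in infinite state spaces has been proved under recurrence conditions by Federgruen and Tijms [8], and under stability and cost conditions by Meyn [14] and by Hernández-Lerma and Lasserre [12]. When the mean time to reach one state is bounded over all rules *and all initial states*, the problem reduces to a discounted one and the rate is geometric (Akian and Gaubert [1], Feinberg and Huang [9]). What is new in the first line of the table is that (D) for every rule forces this situation, apart from a trivial case. Fisher [10] showed that (A) and (C) already imply a form of ergodicity uniform over rules; we retain (F) and do not use his result. Fisher and Ross [11] showed that under (A), (B) and (C) no stationary rule need be optimal.

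The lower bounds known to us are of other kinds. Fearnley [7] and Zhong and Ye [15] give families of finite processes on which the number of iterations is exponentially large. Dekker [4] gives failures of convergence with compact decision sets and rules that are not irreducible. Each example below is a single process satisfying (A), (B), (C) and (F).

Section 2 contains the examples. Section 3 concerns passage times and condition (E). Section 4 proves the guarantees.

**2. Counterexamples.** In each example the costs lie in $[0,1]$ and every state has a decision of cost zero. Hence $g=0$, $v=0$ solves (1), and $G_n=g_n$. All minimizing decisions met by the procedure are unique, so the treatment of ties plays no part.

To verify (C) and (F), it suffices to check that every $R\in C''$ is irreducible and that $E_0^R\tau$ is bounded over $C''$. Indeed, fix $i\ne0$. Each rule gives positive probability to some finite path from $0$ to $i$ that does not revisit $0$. This probability is the same for all rules that agree with it along the path. By (A), $C''$ is compact in the product topology. Thus the probability of visiting $i$ before returning to $0$ has a lower bound $\rho_i>0$ independent of the rule, and

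$$\pi_i(R)\ge\rho_i\pi_0(R)=\rho_i/E_0^R\tau,\qquad E_0^R\tau\ge\rho_iE_i^R\tau.\tag{4}$$

EXAMPLE 1. *Under* (E) *the convergence need not be faster than geometric.*

This is a familiar type of chain, included for comparison. State $0$ costs nothing and leads to $j\ge1$ with probability $2^{-j}$. From $j\ge1$ the system goes to $0$ with probability $\frac12$. Otherwise, according to the decision, it stays at $j$ or descends to $\max(j-1,1)$. The decision to stay costs $3^{-j}$, and the decision to descend costs nothing. Since $E_j\tau=2$ for $j\ge1$ under every rule, (E) holds.

Let $R_n$ descend exactly at the states $j\le n$. Then $v_n(j)+2g_n$ is $0$ for $1\le j\le n$ and $2\cdot3^{-j}$ for $j>n$. Descending is best for $j\le n+1$. For $j>n+1$, the test quantities of staying and descending are $2\cdot3^{-j}-g_n$ and $3\cdot3^{-j}-g_n$. Hence $R_{n+1}$ follows $R_n$, and $g_n=\frac2{15}6^{-n}$.

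The next two examples use a device that we call a *clock*. Take $e_0\ge0$ and $e_1>e_2>\dots>0$. The clock has states $d_1,d_2,\dots$, and we put $d_0=0$. At $d_j$ one may move to any $d_l$ with $l<j$. The move costs nothing if $l=j-1$, and costs $e_l$ otherwise.

A rule *sets the clock to* $n\ge1$ if it moves from $d_j$ to $d_{j-1}$ for $j\le n+1$, and to $d_n$ for $j>n+1$. For such a rule, with average cost $g$,

$$v(d_j)=-jg\quad(j\le n+1),\qquad v(d_j)=e_n-(n+1)g\quad(j>n+1).\tag{5}$$

*If $g>0$ and $e_{n+1}<e_0+(n+1)g$, one improvement sets the clock to $n+1$.* For $j\le n+2$, the move to $d_{j-1}$ has test quantity $-(j-1)g$, which is strictly least. For $j>n+2$, the move to $d_{n+1}$ has test quantity $e_{n+1}-(n+1)g$. A move to another $d_l$ gives $e_0$ if $l=0$, gives $e_l-lg$ if $1\le l\le n$, and gives at least $e_n-(n+1)g$ if $l>n+1$. All of these are larger.

EXAMPLE 2. *For any summable sequence $a_1\ge a_2\ge\dots>0$, there are a process and an initial rule with $\sup M_n<\infty$ and $G_n\ge ca_n$ for all $n$, where $c>0$.*

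The states are $0$ and those of a clock with $e_l=(1+2^{-l})/2$. State $0$ costs nothing and leads to $d_J$, where $J\ge1$ and

$$P(J>1)=\tfrac12,\qquad P(J>n+1)=\frac{a_n+2^{-n}}{2a_1+2}\quad(n\ge1).$$

Every positive integer is a possible value of $J$, and $E_0^R\tau\le1+EJ<\infty$ for every rule.

Let $R_n$ set the clock to $n$. Then

$$g_n=\frac{e_nP(J>n+1)}{1+E\min(J,n+1)}\ge\frac{P(J>n+1)}{2+2EJ}>0.$$

The clock therefore advances at each iteration, and $g_n\ge ca_n$. Also $(n+1)g_n\le(n+1)P(J>n+1)\le EJ$, so (5) gives $M_n\le1+EJ$.

EXAMPLE 3. *There are processes in which $E_0^R\tau\le3$ for all $R\in C''$, an optimal rule moves every state to $0$ with probability at least $\frac12$, and every $M_n$ is finite for a suitable initial rule. Either of the following can be arranged in addition:*

(a) *$\sup M_n<\infty$ and $G_n\ge\frac162^{-10\sqrt n}$ for all $n$;*

(b) *$G_n\ge a_n$ for all large $n$, where $a_n\to0$ is any prescribed sequence.*

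The idea is as follows. At a time fixed by the clock, the procedure adopts a long sojourn whose cost per period is below the current average. Other improvements then push the average below that cost, and the sojourn becomes a liability. To avoid it, a long row of states begins paying tolls. The sojourn is abandoned at once, but the tolls are removed only one level per iteration. As the last toll goes, the same thing happens on a smaller scale. The use of ladders with halving probabilities and doubling sojourn times comes from [11].

*Parameters.* Let $\gamma_k=2^{-10k}$ for $k\ge0$. Choose positive integers $B_1<B_2<\cdots$, and define

$$s_1=1,\qquad s_{k+1}=s_k+B_k-k+1,\qquad L_k=2^{B_k+1},\qquad T_k=\max(s_k-2,0).$$

We require

$$2^{B_j}\gamma_j\ge50\,s_k\gamma_{k-1},\qquad1\le k\le j.\tag{6}$$

The right side depends only on $B_1,\dots,B_{j-1}$, so each $B_j$ in turn may be any sufficiently large integer. Note that (6) gives $B_j\ge10j+6$ and $T_j+1\le s_j\le L_j/2$.

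*The process.* Besides $0$ there are three kinds of states.

First, there is a clock with $e_0=0$ and $e_l=\gamma_l$ for $l\ge1$.

Second, there are states $b_1,b_2,\dots$. At $b_j$ one may move, at no cost, to any of $d_0,\dots,d_{T_j}$. One may also *wait*. Waiting costs $32\gamma_j$, leads to $0$ with probability $1/L_j$, and otherwise leaves the system at $b_j$.

Third, there are states $(l,i)$ with $l\in\{0,1,\dots,\infty\}$ and $i\ge1$. We call $l$ the ladder and $i$ the level. The decisions at $(l,i)$ are these.

- The *free* decision costs nothing and leads to $0$ or to $(l,i+1)$, each with probability $\frac12$.
- *Toll $j$* is available when $1\le j\le l$ and $j\le i\le B_j$. Put $\alpha_{ji}=\gamma_j(2-1/i)$ and $H=2^i\alpha_{ji}$. The cost is $H/(1+H)$, and the system stays where it is with probability $H/(1+H)$. The remaining probability is divided equally between $0$ and a *target*. The target is $(j-1,i+1)$ if $i<B_j$, and is $b_j$ if $i=B_j$.

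Under a stationary rule, a toll thus lasts $1+H$ periods and costs $H$ in expectation. The numbers $\alpha_{ji}$ lie in $[\gamma_j,2\gamma_j)$ and increase strictly with $i$. Conditions (A) and (B) hold.

Under any $R\in C''$, the mean time to reach $0$ from $x$ is at most $h(x)$, where

$$h(d_j)=j,\qquad h(b_j)=L_j,\qquad h(l,i)=3\cdot2^i.$$

Only the last bound needs proof. From level $i$, level $i'$ is reached before $0$ with probability at most $2^{i-i'}$. The tolls met along the way have strictly decreasing indices. At most one $b_j$ can be reached, and then with probability $2^i/L_j$. The mean time is therefore at most $2+2^i\sum_{j\ge1}2\gamma_j+2^i\le3\cdot2^i$.

State $0$ has one decision, of cost zero. It leads to $(\infty,1)$ with probability $\frac14$. It leads to each other $x\ne0$ with a probability $q_{0x}>0$, chosen so that the sum of $q_{0x}h(x)$ over these $x$ is at most $\frac14$. Otherwise the system stays at $0$.

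Every rule in $C''$ is then irreducible, and $E_0^R\tau\le1+\frac64+\frac14<3$. Consider the rule that uses the free decision on the ladders and moves directly to $0$ from every $d_j$ and $b_j$. It has cost zero, and it moves every state to $0$ with probability at least $\frac12$.

*The rules.* Each $n\ge1$ can be written uniquely as $n=s_k+r$ with $0\le r\le B_k-k$. We say that $n$ belongs to *stage* $k$. Define $R_n$ as follows.

- The clock is set to $n$.
- State $b_j$ waits if $n=s_j-1$ or $n=s_j$. Otherwise it moves to $d_{\min(n,T_j)}$.
- On each ladder $l\ge k$, toll $k$ is used at level $B_k$ if $r=0$, and at levels $k,\dots,B_k-r$ if $r\ge1$. All other ladder decisions are free.

We first show that in stage $k$

$$\gamma_k/6\le g_n\le25\gamma_k.\tag{7}$$

From $(\infty,1)$ the expected toll paid before reaching $0$ is at least $2\gamma_k$. The numerator in (3) is therefore at least $\gamma_k/2$, which gives the left inequality.

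From $(l,i)$ the expected cost before reaching $0$ is at most $2\cdot2^i\gamma_k$ for tolls and $32\cdot2^i\gamma_k$ for waiting. From any $x\ne0$ it is at most $32\gamma_kh(x)$, since only $b_k$ or $b_{k+1}$ can be waiting and $e_n\le\gamma_k$. The numerator in (3) is therefore at most $\frac14\cdot68\gamma_k+\frac14\cdot32\gamma_k=25\gamma_k$. This proves (7).

We now verify that one improvement turns $R_n$ into $R_{n+1}$. Write $g=g_n$ and $v=v_n$. The clock advances because $e_{n+1}\le\gamma_{k+1}<g$.

*Improvement at $b_j$.* By (5), the best move into the clock is to $d_{\min(n+1,T_j)}$, with test quantity $-\min(n+1,T_j)g$. Waiting has test quantity $32\gamma_j+(1-1/L_j)v(b_j)$, where

$$v(b_j)=\begin{cases}L_j(32\gamma_j-g)&\text{if }b_j\text{ is waiting},\\-(\min(n,T_j)+1)g&\text{otherwise.}\end{cases}$$

If $n<T_j$, the best move has test quantity $v(b_j)<0$, and waiting is strictly worse.

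If $n\ge T_j$, substitute either value of $v(b_j)$. In both cases the test quantity of waiting, minus that of the best move, has the sign of

$$32\gamma_j-g\,\big(1-(T_j+1)/L_j\big).$$

The times $n=s_j-2$ and $n=s_j-1$, for $j\ge2$, belong to stage $j-1$. There $g\ge\gamma_{j-1}/6>64\gamma_j$, and the sign is negative. For $n\ge s_j$ we have $g\le25\gamma_j$, and the sign is positive. Thus the decision selected at $b_j$ is that of $R_{n+1}$.

*Improvement on the ladders.* Put

$$y(l,i)=2^{-i}(v(l,i)+2g),\qquad y(b_j)=(v(b_j)+2g)/L_j.$$

At $x=(l,i)$, define the *score* of the free decision to be $y(l,i+1)$, and that of toll $j$ to be $(1-g)\alpha_{ji}+y(\text{target})$. Direct substitution gives

$$\text{test quantity}-g-v(x)=\frac{2^i}{1+H}\,\big(\text{score}-y(x)\big),\tag{8}$$

with $H=0$ for the free decision. In particular, the decision of $R_n$ has score $y(x)$. By (8), a decision is the unique minimizer in each of three situations:

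- it is free and has the strictly least score;
- it is the only decision with score below $y(x)$;
- it is the current decision and every other score exceeds $y(x)$.

Let $f=B_k-r$, the highest level at which $R_n$ pays a toll. If $l<k$ or $i>f$, then $v(l,i)=-2g$, so $y(l,i)=0$. For $l\ge k$ and $i\le f$,

$$y(l,i)=\begin{cases}(1-g)\alpha_{kB_k}+32\gamma_k-g+2g/L_k,&r=0,\\(1-g)\alpha_{k,\max(i,k)},&r\ge1.\end{cases}\tag{9}$$

By (7), the first expression lies in $[7\gamma_k,34\gamma_k]$. Hence $0\le y\le34\gamma_k$ on all ladders, and $y(l,i)$ is the same for all $l\ge k$. We need two more facts.

(i) *A toll $j$ whose target is not waiting has score at least $\gamma_j/2$.* If $b_j$ is not waiting, then $|v(b_j)|$ is at most $25s_{k+1}\gamma_k$ when $k<j$, and at most $25s_j\gamma_j$ when $k\ge j$. In either case (6) gives $y(b_j)\ge-\gamma_j/4$. Since $g<\frac14$ and $y\ge0$ on the ladders, (i) follows. In particular, a toll $j<k$ has score at least $512\gamma_k$, which exceeds $y(x)$.

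(ii) *If $j>k$ and $i<B_j$, toll $j$ has a higher score than the free decision.* This holds because $y(j-1,i+1)=y(l,i+1)$.

There are now three cases.

Suppose $l<k$ or $i\ge f$. The free decision has score $0$. By (i), all tolls have positive scores, except possibly those with a waiting target. There are two such tolls. When $r=0$, toll $k$ at level $B_k$ has score at least $7\gamma_k>0$. When $r=B_k-k$, toll $k+1$ at level $B_{k+1}$ has score at most

$$2\gamma_{k+1}+32\gamma_{k+1}-g/2\le34\gamma_{k+1}-\gamma_k/12<0.$$

Since $y(x)=0$ there, this last toll is selected wherever it is available. At all other states of this case the free decision is selected.

Suppose $l\ge k$ and $i<k$. Only tolls $j<k$ are available, so the free decision is retained by (i).

Suppose $l\ge k$ and $k\le i<f$. If $r=0$, the free decision has score $y(x)\ge7\gamma_k$, while toll $k$ has score less than $2\gamma_k$. If $r\ge1$, toll $k$ has score $y(x)$, while the free decision has the larger score $(1-g)\alpha_{k,i+1}$. In both situations all other tolls have scores above $y(x)$, by (i) and (ii). Hence toll $k$ is selected.

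The new rule thus uses toll $k$ at levels $k,\dots,f-1$ of the ladders $l\ge k$. If $f=k$, it instead uses toll $k+1$ at level $B_{k+1}$ of the ladders $l\ge k+1$. This is $R_{n+1}$.

*Conclusion.* In stage $k$, equations (5) and (9) and the formula for $v(b_j)$, together with (6) and (7), give

$$M_n\le1+50\cdot2^{B_{k+1}}\gamma_k<\infty.$$

For (a), take $B_k=10k+6$. Then $s_k=1+(k-1)(9k+14)/2$. Since $s_k\gamma_{k-1}\le1$ and $2^{B_j}\gamma_j=64$, condition (6) holds, and $M_n<2^{22}$. In stage $k$ we have $n\ge s_k\ge k^2$, so (7) gives $g_n\ge\frac162^{-10\sqrt n}$.

For (b), take each $B_k$ so large that, in addition to the earlier requirements, $a_n\le\gamma_{k+1}/6$ for all $n\ge s_{k+1}$. Then (7) gives $g_n\ge a_n$ for all $n\ge s_2$.

EXAMPLE 4. *If only the initial rule satisfies* (D), *the procedure may stop at a rule that is not optimal.*

The cause is an extra unbounded solution of (1), a phenomenon well known in total cost problems (see Bertsekas [2]).

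Let $I=\{0,1,\dots\}$ and $L_i=2^{i+2}-1$. At $i\ge1$ the free decision costs nothing and leads to $0$ or $i+1$ with equal probabilities. Waiting costs $\frac12$, leads to $0$ with probability $1/L_i$, and otherwise leaves the system at $i$.

At $0$ there are two decisions, with costs $1$ and $0$. Both lead to $i\ge1$ with probability $q_i>0$, where $\sum q_iL_i=\frac14$, and otherwise stay at $0$. Every $R\in C''$ has $E_i^R\tau\le2+2^{i+2}\le2L_i$, so $E_0^R\tau\le\frac32$.

Let $R_1$ pay $1$ at state $0$ and use the free decision elsewhere. Then $g_1\ge\frac{14}{15}$ and $v_1(i)=-2g_1$ for $i\ge1$. Waiting has test quantity at most $\frac12-\frac{12}7g_1$, which is less than the value $-g_1$ of the free decision. So $R_2$ waits at every $i\ge1$ and pays nothing at $0$.

Now $g_2=\frac1{10}$ and $v_2(i)=\frac25L_i$. The test quantities of waiting and of the free decision are $\frac25L_i+\frac1{10}$ and $\frac25L_i+\frac15$. Hence $R_n=R_2$ for all $n\ge2$.

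**3. Sufficient conditions.** This section shows that the uniformity in (E) need not be assumed. We begin with a standard bound on passage times (compare [9]). Let $m(i)=\sup_{R\in C''}E_i^R\tau$.

LEMMA 1. *The function $m$ is finite and satisfies*

$$m(i)\ge1+\sum_{j\ne0}q_{ij}(k)m(j)\qquad\text{for all }i,k.\tag{10}$$

*Moreover $E_i^R\tau\le m(i)$ for every $R\in C$.*

PROOF. Condition (F) gives $m(0)<\infty$, and (4) then gives $m(i)<\infty$. For $0<\beta<1$, the contraction principle provides a bounded solution of

$$m_\beta(i)=1+\beta\max_k\sum_{j\ne0}q_{ij}(k)m_\beta(j).$$

Iteration shows that $m_\beta(i)=\max_{R\in C''}E_i^R\sum_{t<\tau}\beta^t$. Thus $m_\beta\uparrow m$ as $\beta\uparrow1$, and monotone convergence gives (10). Iterating (10) under any $R\in C$ gives $E_i^R\min(\tau,t)\le m(i)$ for all $t$. ∎

We shall use the following identity several times. If $R\in C''$ has decisions $k_i$ and $u$ is bounded, then the stationarity of $\pi(R)$ gives

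$$g^R=\sum_i\pi_i(R)\Big\{w_{ik_i}+\sum_jq_{ij}(k_i)u(j)-u(i)\Big\}.\tag{11}$$

THEOREM 1. *Suppose every $R\in C''$ satisfies* (D). *Then either $(g^R,v^R)$ is the same for all $R\in C''$, or $m$ is bounded. In both cases* (E) *holds.*

PROOF. Suppose that, for some $R$, every decision at every state $i$ has test quantity $g^R+v^R(i)$. Then $(g^R,v^R)$ is a bounded solution of (2) for all rules, and the first alternative holds.

Otherwise, let $R\in C''$ be arbitrary. Choose a state $s$ and a decision there for which this equality fails, and let $R'$ be $R$ with this one change. By (11) and (C), $g^{R'}\ne g^R$. With $p_{ij}$ the transition probabilities of $R$, the bounded function $u=v^R-v^{R'}$ satisfies

$$u(i)=g^{R'}-g^R+\sum_jp_{ij}u(j),\qquad i\ne s.$$

Iterate this until the first visit to $s$ or until time $t$, whichever comes first, and let $t\to\infty$. The mean time to reach $s$ under $R$, from any $i\neq s$, is seen to be at most $2\sup|u|/|g^{R'}-g^R|$. Since $m(s)<\infty$, it follows that $\sup_iE_i^R\tau<\infty$.

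The sets $\{R:\sup_iE_i^R\tau\le b\}$, $b=1,2,\dots$, therefore cover the compact metrizable space $C''$. They are closed, because $E_i^R\tau$ is a sum of probabilities of finite paths and so is lower semicontinuous in $R$. By Baire's theorem, one of them contains all rules that agree with a certain rule on a finite set $S$. We may suppose $0\in S$.

The mean time to reach $S$ from outside does not depend on the decisions within $S$. It is therefore at most $b$ under every rule in $C''$. Hence $m(i)\le b+\max_{j\in S}m(j)$ for all $i$. Condition (E) now follows from (3) and (B). ∎

Cavazos-Cadena [3] derived uniform recurrence from the existence of bounded solutions of (1) for a whole class of cost functions. Theorem 1 uses one cost function and varies the rule.

**4. Improvement and convergence.** In this section we assume that $M_n<\infty$ for each $n$. Ties may be broken in any manner. Let

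$$\epsilon_n(i)=g_n+v_n(i)-\min_k\Big\{w_{ik}+\sum_jq_{ij}(k)v_n(j)\Big\}\ge0.$$

As in [5], identity (11) gives

$$g_n-g_{n+1}=\sum_i\pi_i(R_{n+1})\epsilon_n(i)\ge0.\tag{12}$$

The next lemma says that the relative values can rise only in proportion to the fall in average cost. An estimate of this kind was used by Meyn [14].

LEMMA 2. *For all $n$, $i$ and $k$,*

$$v_{n+1}(i)\le w_{ik}-g_n+\sum_{j\ne0}q_{ij}(k)v_n(j)+(g_n-g_{n+1})m(i).$$

PROOF. Let $p_{ij}$ be the transition probabilities of $R_{n+1}$. The bounded function $u=v_{n+1}-v_n$ satisfies

$$u(i)=g_n-g_{n+1}-\epsilon_n(i)+\sum_{j\ne0}p_{ij}u(j).$$

Hence

$$u(i)=E_i^{R_{n+1}}\sum_{t<\tau}\big(g_n-g_{n+1}-\epsilon_n(Y_t)\big)\le(g_n-g_{n+1})m(i)-\epsilon_n(i).$$

The definition of $\epsilon_n(i)$ completes the proof. ∎

We can now compare $t$ iterations of the procedure with $t$ periods of an arbitrary rule. Only the first of the bounds $M_n,\dots,M_{n+t}$ enters the comparison. This is why no uniform bound is needed.

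LEMMA 3. *For all $n,t\ge1$ and all $R\in C$,*

$$E_0^R\sum_{s<\min(\tau,t)}(g_n-W_s)\le m(0)(g_n-g_{n+t})+M_nP_0^R(\tau>t).\tag{13}$$

PROOF. Put $z_t=v_{n+t}-(g_n-g_{n+t})m$ for $t\ge0$. By Lemma 2, (10) and (12), every decision $k$ satisfies

$$\begin{aligned}z_{t+1}(i)&\le w_{ik}-g_{n+t}+\sum_{j\ne0}q_{ij}(k)v_{n+t}(j)-(g_n-g_{n+t})m(i)\\&\le w_{ik}-g_n+\sum_{j\ne0}q_{ij}(k)z_t(j).\end{aligned}$$

Apply this repeatedly along the process controlled by $R$. All expectations are finite, since (10) gives $E_0^R[m(Y_s);\tau>s]\le m(0)$. We obtain

$$z_t(0)\le E_0^R\sum_{s<\min(\tau,t)}(W_s-g_n)+E_0^R[v_n(Y_t);\tau>t].$$

As $z_t(0)=-(g_n-g_{n+t})m(0)$, inequality (13) follows. ∎

THEOREM 2. *If every $M_n$ is finite, then $g_n$ decreases to $g^*$. Moreover, for every $R\in C$ and every $i$,*

$$\liminf_{T\to\infty}T^{-1}\sum_{t<T}E_i^RW_t\ge g^*.$$

PROOF. By (12) and (B), $g_n$ decreases to a limit $\bar g\ge g^*$. Fix $n$, $R$ and $i$, and cut the periods $0,\dots,T-1$ into pieces at the visits to state $0$.

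The piece before the first visit contributes at most $2m(i)\sup|w|$ to the expected sum of $g_n-W_t$. Given the history up to a visit at time $s<T$, the continuation of $R$ is a rule in $C$ started at $0$. By (13), Lemma 1 and Markov's inequality, the piece beginning at $s$ has conditional expected sum at most

$$m(0)(g_n-\bar g)+M_nm(0)/(T-s).$$

This bound is nonnegative, so we may sum it over all $s<T$. Thus

$$Tg_n-\sum_{t<T}E_i^RW_t\le2m(i)\sup|w|+Tm(0)(g_n-\bar g)+M_nm(0)(1+\log T).$$

Divide by $T$, let $T\to\infty$, and then let $n\to\infty$. The lower limit in the statement is at least $\bar g$. In particular $g^*\ge\bar g$, so the two are equal. ∎

Theorem 2 neither assumes nor asserts that (1) has a bounded solution. When it does, more can be said.

LEMMA 4. *Suppose also that* (1) *has a solution $(g,v)$ with $v(0)=0$ and $M^*=\sup|v|<\infty$. Then every limit point of $\{R_n\}$ is optimal over $C$. If $R^*\in C''$ is optimal and $\theta=1-1/m(0)$, then*

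$$G_{n+t}\le\theta G_n+(M_n+M^*)P_0^{R^*}(\tau>t),\qquad n,t\ge1.\tag{14}$$

PROOF. Theorem 1 of [5] gives $g=g^*$. Let $\Delta_{ik}\ge0$ be the excess of the test quantity of $k$ over the minimum in (1). By (11), a rule $R\in C''$ with decisions $k_i$ has

$$g^R-g^*=\sum_i\pi_i(R)\Delta_{ik_i}.$$

Since $G_n\to0$, conditions (A) and (F) show that, for each $i$, the decision of $R_n$ has zero excess for all large $n$. Every limit point therefore attains the minima in (1) and is optimal.

The same identity shows that $R^*$ attains the minima. Iterating its equation (2) gives

$$E_0^{R^*}\sum_{s<\min(\tau,t)}(W_s-g^*)=-E_0^{R^*}[v(Y_t);\tau>t].$$

For $R=R^*$, the left side of (13) is thus at least $G_n-M^*P_0^{R^*}(\tau>t)$. Rearranging, and using $m(0)\ge1$, gives (14). ∎

THEOREM 3. *Suppose $\sup M_n<\infty$. Then* (1) *has a bounded solution, and $\sum_nG_n<\infty$. If, in addition, $P_0^{R^*}(\tau>t)$ decays exponentially for some optimal $R^*\in C''$, then $G_n=O(e^{-c\sqrt n})$ for some $c>0$.*

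PROOF. The first assertion is obtained as in [5]. By (12) and (F), $\epsilon_n(i)\to0$ for each $i$. Along a subsequence, $v_n$ converges pointwise to a bounded function $v$. Bounded convergence and (A) show that $(g^*,v)$ solves (1).

Let $R^*\in C''$ be optimal, and put $p_t=P_0^{R^*}(\tau>t)$, $M=M^*+\sup M_n$ and $\lambda=(1+\theta)/2$. We may suppose $G_1>0$. For $j\ge0$, let $t_j$ be the least $t\ge1$ with

$$Mp_t\le(\lambda-\theta)\lambda^jG_1.\tag{15}$$

Put $n_0=1$ and $n_{j+1}=n_j+t_j$. Induction using (14) gives $G_{n_j}\le\lambda^jG_1$. Since $G_n$ is nonincreasing,

$$\sum_nG_n\le\sum_jt_j\lambda^jG_1.$$

Now $t_j-1$ is the number of $t\ge1$ for which (15) fails. For fixed $t$, the sum of $\lambda^jG_1$ over those $j$ for which it fails is at most $Mp_t/[(\lambda-\theta)(1-\lambda)]$. As $\sum_tp_t\le m(0)$,

$$\sum_nG_n\le\frac1{1-\lambda}\Big(G_1+\frac{Mm(0)}{\lambda-\theta}\Big)<\infty.$$

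If $p_t$ decays exponentially, then $t_j=O(j)$ and $n_j=O(j^2)$. The last assertion follows from $G_{n_j}\le\lambda^jG_1$. ∎

THEOREM 4. *If every $R\in C''$ satisfies* (D), *then $G_n=O(e^{-cn})$ for some $c>0$.*

PROOF. In the first alternative of Theorem 1, $g_n$ is constant, so $G_n=0$ by Theorem 2. In the second, $\mu=\sup m<\infty$, and the scaling argument of [1] and [9] applies. We give it for completeness.

By (E) and Theorem 3, (1) has a bounded solution $(g^*,v)$ with $v(0)=0$. Put

$$X_n=G_n+\sup_i\frac{v_n(i)-v(i)}{m(i)}.$$

Taking $i=0$ shows that $X_n\ge G_n$. Apply Lemma 2 with a decision attaining the minimum in (1), and use (10). This gives

$$\begin{aligned}v_{n+1}(i)-v(i)&\le-G_n+(X_n-G_n)(m(i)-1)+(G_n-G_{n+1})m(i)\\&=X_n(m(i)-1)-G_{n+1}m(i).\end{aligned}$$

Hence $X_{n+1}\le(1-1/\mu)X_n$. ∎

**5. Remarks.** By the corollary in [5], a bounded solution of (1) makes the optimal $n$-period cost, divided by $n$, converge to $g^*$ at rate $O(1/n)$. Example 3(b) shows that such a solution guarantees no rate for policy improvement, even when every iterate satisfies (D). If the $M_n$ are bounded, Theorem 3 and the monotonicity of $G_n$ give $G_n=o(1/n)$.

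Theorem 4 and Example 3(a) show that the part of (E) concerning rules that are never visited does matter. Convergence holds without it, but the geometric rate can be lost.

The exponent $\frac12$ of $n$ in Theorem 3 is best possible. We have not sought the best constant $c$. In Examples 2 and 3 the numbers $K_i$ are finite, as (A) requires, but unbounded. We have not determined whether the same lower bounds hold with two decisions per state.

## REFERENCES

[1] Akian, M. and Gaubert, S. (2013). Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

[2] Bertsekas, D. P. (2017). Proper policies in infinite-state stochastic shortest path problems. arXiv:1711.10129.

[3] Cavazos-Cadena, R. (1988). Necessary and sufficient conditions for a bounded solution to the optimality equation in average reward Markov decision chains. *Systems Control Lett.* **10** 71–78.

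[4] Dekker, R. (1987). Counter examples for compact action Markov decision chains with average reward criteria. *Stochastic Models* **3** 357–368.

[5] Derman, C. (1966). Denumerable state Markovian decision processes—average cost criterion. *Ann. Math. Statist.* **37** 1545–1553.

[6] Derman, C. and Veinott, A. F., Jr. (1967). A solution to a countable system of equations arising in Markovian decision processes. *Ann. Math. Statist.* **38** 582–584.

[7] Fearnley, J. (2010). Exponential lower bounds for policy iteration. arXiv:1003.3418.

[8] Federgruen, A. and Tijms, H. C. (1978). The optimality equation in average cost denumerable state semi-Markov decision problems, recurrency conditions and algorithms. *J. Appl. Probab.* **15** 356–373.

[9] Feinberg, E. A. and Huang, J. (2017). On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664.

[10] Fisher, L. (1968). On recurrent denumerable decision processes. *Ann. Math. Statist.* **39** 424–432.

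[11] Fisher, L. and Ross, S. M. (1968). An example in denumerable decision processes. *Ann. Math. Statist.* **39** 674–675.

[12] Hernández-Lerma, O. and Lasserre, J. B. (1997). Policy iteration for average cost Markov control processes on Borel spaces. *Acta Appl. Math.* **47** 125–154.

[13] Howard, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

[14] Meyn, S. P. (1997). The policy iteration algorithm for average reward Markov decision processes with general state space. *IEEE Trans. Automat. Control* **42** 1663–1680.

[15] Zhong, H. and Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.
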